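# Approximate Latent Dynamics and a Cube-Root Threshold for Policy Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate a model of the latent dynamics of a Block MDP must be before planning in it can replace the interactive exploration performed by HOMER (Misra et al., 2020). With $N$ latent states per time step and inverse-polynomial reachability, the critical total variation error is $N^{-1/3}$, up to factors polynomial in the horizon and subpolynomial in $N$. Below this error, one set of policies computed from the model is a policy cover of polynomial cost for every environment consistent with the model. Above it, we construct an environment in which such a set needs cost exponential in the horizon, even though the model predicts the value of every policy almost exactly. If the learner may collect data in $r$ adaptive rounds, the critical error becomes $N^{-1/(r+2)}$.

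## 1 Introduction

A policy cover is a small set of policies that visits every latent state with probability comparable to the best possible. Misra et al. (2020) showed that their algorithm HOMER learns one from rich observations, alternating between data collection and learning once per time step. HOMER also produces an estimate of the latent dynamics. Its authors avoid planning with this estimate because errors may cascade, and they leave its use as a direction for future work. Such an estimate could also come from a simulator, or from a run in a slightly different environment. How accurate must it be for a policy cover to be computed from it?

The difficulty is that model error is additive, while the cover guarantee is multiplicative. A model with error $\varepsilon$ per step predicts the probability of any event to within $H\varepsilon$, where $H$ is the horizon. But an individual state may have probability $1/N$, and the model's preferred route to it may not exist. This suggests that the error must be of order $1/N$ or smaller.

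We show that the correct exponent is $1/3$. The lower bound uses a *polynomial combination lock*. The agent repeatedly states a row of a secret bivariate polynomial. A false row agrees with the true one at only a few points, so a small perturbation can delete every transition by which the agent would recover from a mistake. The upper bound uses a planner that combines one experimental design over a whole time step with one design for each row of the transition matrix. Two applications of Cauchy–Schwarz show that the lock is extremal.

Both arguments extend to limited interaction. Suppose the model error is $N^{-c}$, with $c<1/3$ and $1/c$ not an integer, and the horizon is subpolynomial in $N$. Then exactly $\lceil 1/c\rceil-2$ rounds of data collection are necessary and sufficient for polynomial sample complexity.

## 2 Preliminaries

The latent states are partitioned into layers $\mathcal S_1,\dots,\mathcal S_H$ of size at most $N$, and there are $A$ actions. We take $\mathcal S_1=\{s_1\}$, since a random start can be produced by one extra layer. The true latent transition function is $T$. We write $\mathbb P_\pi[B\mid s]$ for the probability that policy $\pi$, started at $s$, visits the state or set $B$, and we omit $s$ when $s=s_1$. Our algorithms use randomized Markov policies. Our lower bounds also allow history-dependent ones.

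**Policy covers.** Let $\eta(s)=\max_\pi\mathbb P_\pi[s]$ and $\eta_{\min}=\min_s\eta(s)$.

**Definition 1** (Misra et al., 2020). A finite set $\Psi$ of policies is an *$\alpha$-policy cover* if $\max_{\psi\in\Psi}\mathbb P_\psi[s]\ge\alpha\,\eta(s)$ for every state $s$.

We call $|\Psi|/\alpha$ the *cost* of the cover. The policy optimization guarantee of Misra et al. (their Appendix C) depends on the cover only through this ratio. Playing uniformly at random has cost at most $A^{H-1}$.

**Model assumptions.** A model $\hat T$ is *$\varepsilon$-accurate* for $T$ if $\|\hat T(\cdot\mid s,a)-T(\cdot\mid s,a)\|_{\rm TV}\le\varepsilon$ for all $s,a$. The learner knows $\hat T$ and $\varepsilon>0$. Probabilities in the model are written $\hat{\mathbb P}$. Coupling the two processes step by step gives, for every policy, start state and set $B$,
$$\big|\mathbb P_\pi[B\mid s]-\hat{\mathbb P}_\pi[B\mid s]\big|\le H\varepsilon. \tag{1}$$

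**Rich observations.** We let the learner see the latent state, which only strengthens the lower bounds. Theorem 1 below needs much less. Suppose a decoder labels each state's observations correctly with probability at least $1-1/(2H)$. Running a Markov policy through this decoder preserves at least half the probability of every latent path, so the cost of a cover at most doubles.

**Rounds.** In each round, an *$r$-round learner* chooses a list of policies using the data from earlier rounds, and runs each for one episode. Call a state *unexplored* if some action has been tried there fewer than $m$ times. The learner *$(m,\delta)$-explores* if, at the end, every policy visits the unexplored states with probability less than $\delta$. This is the usual input to the simulation argument of Kearns and Singh (2002).

## 3 Heavy and Light Transitions

All proofs appear in the appendices. Put $\tau=2H\varepsilon$.

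**Definition 2.** A transition $(s,a,s')$ is *heavy* if $\hat T(s'\mid s,a)\ge\tau$, and *light* otherwise.

The model is reliable along heavy paths. Let $g_z(u)$ be the largest model probability of going from $u$ to $z$ using only heavy transitions, with $g_z(z)=1$. Dynamic programming gives a policy $\pi_z$ that attains it for all $u$. Every heavy transition has $T\ge(1-\frac1{2H})\hat T$, so
$$\mathbb P_{\pi_z}[z\mid u]\ge g_z(u)/2. \tag{2}$$

A light transition may be absent from the true environment. To handle these, fix a start state $s$ and a later layer $t$.

**Definition 3.** For weights $w:\mathcal S_t\to\mathbb R_{\ge0}$, let $\mathrm{Design}(s,t,w)$ be a policy $\psi$ maximizing $\sum_u w(u)\log\hat{\mathbb P}_\psi[u\mid s]$. The sum runs over states of positive weight that are reachable from $s$ in the model.

Let $\ell_{v,a}(u)=\hat T(u\mid v,a)\mathbf 1\{\hat T(u\mid v,a)<\tau\}$ be the light part of a row. For $U\subseteq\mathcal S_t$, define the family
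$$\mathcal D(s,t,U)=\{\mathrm{Design}(s,t,\mathbf 1_U)\}\cup\{\mathrm{Design}(s,t,\ell_{v,a}):v\in\mathcal S_{t-1},\ a\in[A]\},$$
which has at most $NA+1$ members. For $u\in\mathcal S_t$, let $\nu_\pi(u)$ be the model probability that $\pi$, started at $s$, enters $u$ by a light transition.

**Lemma 1.** *For every policy $\pi$ and all nonempty $W\subseteq U\subseteq\mathcal S_t$,*
$$\max_{\psi\in\mathcal D(s,t,U)}\hat{\mathbb P}_\psi[W\mid s]\ \ge\ \frac{\nu_\pi(W)^2}{\sqrt{\tau|U|}}.$$
*If moreover $\nu_\pi(W)\ge\theta>0$ and $|U|\tau^3\le\theta^4$, then some $\psi\in\mathcal D(s,t,U)$ and $u\in W$ satisfy $\mathbb P_\psi[u\mid s]\ge\theta^2/(2N^{3/2})$.*

The family does not depend on $W$, so polynomially many policies serve exponentially many sets. The next lemma reduces any likely event to one light arrival followed by a heavy path.

**Lemma 2.** *Let $B$ be a set of states with $\max_\pi\mathbb P_\pi[B\mid s]\ge\delta\ge4H\varepsilon$. There is a set $W$ of states such that:*

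1. *Every $u\in W$ has some $z\in B$ with $\mathbb P_{\pi_z}[z\mid u]\ge\delta/(8NH^2)$.*
2. *Either $s\in W$, or $\nu_\pi(W\cap\mathcal S_t)\ge\delta/(2H)$ for some policy $\pi$ and layer $t$.*

### 3.1 Planning a Policy Cover

A *leg* is a tuple $(s,t,\psi,z,a)$. Here $s\in\mathcal S_h$ and $z\in\mathcal S_{h'}$ with $h\le t\le h'$, the policy $\psi$ belongs to $\mathcal D(s,t,\mathcal S_t)$, and $a$ is an action. If $t=h$, then $\psi$ is omitted. The leg plays:

- $\psi$ in layers $h,\dots,t-1$;
- $\pi_z$ in layers $t,\dots,h'-1$;
- $a$ in layer $h'$.

It does so whichever states actually occur.

Given an integer $j$, the planner returns the set $\Psi_j$ of all concatenations of at most $j$ legs that occupy consecutive layers starting from layer 1. Any remaining layers use a default action. The planner never interacts with the environment.

## 4 A Polynomial Combination Lock

Fix integers $r\ge1$ and $L\ge3$, let $H=rL+1$, and suppose $\omega:=N^{1/(r+2)}\ge8H^2$. The case $r=1$ suffices for the main result.

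Let $Q=\lfloor\omega/(2H)\rfloor$ and choose a prime $q\in[HQ,2HQ]$. Choose disjoint sets $E_0,\dots,E_H\subseteq\mathbb F_q$, with $E_0=\{e_0\}$, $E_1=\{e_1\}$, and all others of size $Q$.

**The model.** The start state is $(e_0,e_1,0)$. Layer $h\ge2$ consists of a sink and all triples
$$(u,v,y)\in E_{h-1}\times E_h\times\mathbb F_q^r.$$
Sinks lead to sinks. An action $a$ is an $r$-tuple of polynomials of degree at most $2L$ with zero constant term, so $A=q^{2Lr}$.

Playing $a$ at $(u,v,y)$ makes the *claim* $C(X)=y+a(X-u)$. Thus the agent may claim any tuple of polynomials of degree at most $2L$ with $C(u)=y$. The model draws a uniform *challenge* $w\in E_{h+1}$ and moves to $(v,w,C(w))$.

**The environment.** Let $\mathcal P$ be the vector space of symmetric polynomials in two variables that have degree at most $2L$ in each and vanish at $(e_0,e_1)$. The secret is $f=(f_1,\dots,f_r)\in\mathcal P^r$. *Stage $k$* consists of steps $(k-1)L+1,\dots,kL$.

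The true transition function $T_f$ follows the model, with one exception. At a step of stage $k$, find the smallest $i\le k$ such that $C_i\ne f_i(v,\cdot)$ as polynomials. If there is such an $i$ and $C_i(w)=f_i(v,w)$, move to the sink.

A non-sink state is *$k$-correct* if $y_i=f_i(u,v)$ for all $i\le k$. Let $G_f$ be the set of $r$-correct states in layer $H$. By symmetry of $f$, the claim $f(v,\cdot)$ is available at every $r$-correct state. The *honest policy* always makes this claim, and it reaches $G_f$ with probability one.

**Parameters.** Each layer has at most $Q^2q^r+1\le N$ states. Two distinct polynomials of degree at most $2L$ agree on at most $2L$ challenges, and $Q\ge\omega/(4H)$. So, for every $f$, the model error is at most
$$2L/Q\le 8H^2N^{-1/(r+2)}.$$
Finally, $\sqrt\omega\le\omega/4\le q\le\omega$ and $Lr\ge r+2$ give $N\le A\le N^H$.

## 5 Theoretical Analysis

We begin with the guarantee for the planner.

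**Theorem 1** (Planning Result). *Let $K\ge2$, let $j\ge1$ be an integer, and suppose*
$$\varepsilon\le(2^{11}K^4H^7N)^{-1/3}.$$
*There is an $\alpha>0$ with $|\Psi_j|/\alpha\le(2KNAH)^{11j}$ such that the following holds for every $T$ for which $\hat T$ is $\varepsilon$-accurate: every state with $\eta(s)\ge K^{-j}$ satisfies $\max_{\psi\in\Psi_j}\mathbb P_\psi[s]\ge\alpha\,\eta(s)$.*

The covered states may be far less likely than $\varepsilon$. They may even be unreachable in the model. The lock shows that the exponent cannot be improved.

**Theorem 2** (Main Result). *Let $H\ge4$ and $N\ge(8H^2)^3$. There is a model $\hat T$, with $N\le A\le N^H$, such that for every finite set $\Psi$ of policies there is a transition function $T$ satisfying:*

1. *$\hat T$ is $8H^2N^{-1/3}$-accurate for $T$, and $\eta_{\min}\ge1/N$.*
2. *If $\Psi$ is an $\alpha$-policy cover for $T$, then $|\Psi|/\alpha\ge A^{(H-1)/2}$.*

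To read these as a threshold, fix $\gamma>0$ and $b\ge1$, and consider large $N$ with $H=N^{o(1)}$ and $\eta_{\min}\ge N^{-b}$.

- If $\varepsilon\le N^{-1/3-\gamma}$, Theorem 1 with $K=N^{\gamma/2}$ and $j=\lceil2b/\gamma\rceil$ gives a cover of cost polynomial in $N,A,H$.
- If $\varepsilon\ge N^{-1/3+\gamma}$, Theorem 2 rules out every polynomial bound. For each proposed degree, a constant horizon suffices.

In the lock, the model saves at most a square root over random actions, although the error (1) tends to zero. If each state emits its own name, the lock satisfies HOMER's assumptions with a known decoder and the tabular policy class. HOMER therefore solves it with polynomially many episodes, and the model cannot substitute for that interaction.

The next theorem says how much interaction is needed.

**Theorem 3** (Rounds).

*(a) Let $\delta,\beta\in(0,1)$ and $\theta=\delta/(4rH)$. If $N(2H\varepsilon)^{r+2}\le\theta^{r+3}$, then some $r$-round learner $(m,\delta)$-explores with probability at least $1-\beta$, using $m\cdot\mathrm{poly}(N,A,H,r,1/\delta,\log(1/\beta))$ episodes.*

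*(b) Consider the model of Section 4, whose error is at most $8H^2N^{-1/(r+2)}$. For every $r$-round learner using at most $n$ episodes, there is a secret $f$ such that the learner visits $G_f$ with probability at most $nA^{-L/(2r)}$.*

Since the honest policy reaches $G_f$ surely, a learner that misses it does not $(1,\delta)$-explore. Substituting $\varepsilon=N^{-c}$, with $\delta$ fixed, gives the round count stated in the introduction.

**Where does the cube come from?** Informally, hiding a set from the planner takes three factors of $1/\varepsilon$.

1. A row of $\hat T$ must spread over $1/\varepsilon$ states, or the perturbation cannot erase its entries.
2. The hidden set must be $1/\varepsilon$ times larger than a row, or the design for that row finds it.
3. The layer must be $1/\varepsilon$ times larger than the hidden set, or the design for the layer finds it.

In the lock with $r=1$, these three sizes are $Q$, $Q^2$ and about $Q^2q$. Each additional round shrinks the unexplored part of a layer by one more factor of $\varepsilon$.

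## 6 Can We Use Only Two Actions?

Theorem 2 uses $A=N^{\Theta(H)}$. This suffices to refute bounds polynomial in $N,A,H$, but one may ask whether the phenomenon needs many actions. A multilinear version of the lock shows that it does not.

**Theorem 4.** *Let $D\ge1$ and $b\ge2$ be integers, and let $q=2^b$. There is a model with*
$$A=2,\qquad N=q^{D+2},\qquad H=b(2^D-1)+1$$
*and the following property. For every finite $\Psi$, there is a $T$ for which the model is $\frac1{q-1}$-accurate and in which covering even the states with $\eta(s)\ge N^{-2}$ requires $|\Psi|/\alpha\ge2^{H-1}$.*

This is exactly the cost bound for random actions. With $b=cD$ for a fixed integer $c$, it holds at error $H^{-c+o(1)}$ with $N=H^{O(\log H)}$ states. With $D$ fixed and $b$ growing, error about $N^{-1/(D+2)}$ forces cost $N^{(2^D-1)/(D+2)}$.

We do not determine the threshold for two actions. In that case it remains open whether every fixed inverse power of $N$ permits some polynomial cost.

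## 7 Related Work

Work after HOMER improved its sample complexity and removed the reachability assumption (Mhammedi et al., 2023). Without a model, non-adaptive data collection needs exponentially many episodes (Xiao et al., 2022), and polynomial sample complexity needs nearly $H$ rounds (Huang et al., 2022; Barnea et al., 2026). Those lower bounds do not give the learner an accurate model.

The closest work is that of Wagenmaker et al. (2024), who transfer exploratory policies from a simulator under the same total variation assumption. They treat low-rank MDPs, which need not have finitely many latent states. Their tolerated error is proportional to a reachability eigenvalue that is at most the inverse dimension, and they ask whether their condition is necessary. For $N$-state models, Theorems 1 and 2 replace it with the sharp exponent.

Zhang and Zanette (2023) design non-adaptive exploration on the transitions that offline data estimates to multiplicative accuracy. Our use of heavy transitions follows their idea, and Lemma 1 handles the transitions that such a method discards. Liu et al. (2022) use a deterministic latent simulator to learn a robust policy in a Block MDP. For misspecified linear features, the known barrier is a square root of the dimension (Du et al., 2020; Lattimore et al., 2020).

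Several of our tools are classical. Inequality (3) below is the optimality condition of Kiefer and Wolfowitz (1960), and logarithmic designs were used for exploration by Li et al. (2024). The persistence of false polynomial claims is the principle behind sum-check and multilinearity testing (Lund et al., 1992; Babai et al., 1991). Lemma 4 is a form of the secrecy property of symmetric polynomials in key distribution (Blom, 1984; Blundo et al., 1992).

## 8 Conclusion

A latent model can replace interactive construction of a policy cover up to error about $N^{-1/3}$, and $r$ rounds of data collection suffice up to error about $N^{-1/(r+2)}$. Both exponents are optimal. The powers of $H$ in our upper and lower bounds do not match, and the threshold for a bounded number of actions is open.

## Appendices

Appendix A proves Lemmas 1 and 2. Appendices B through E prove Theorems 1 through 4, in order.

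## A Properties of Designs

Fix $s$ and $t$, and write $\hat\mu_\pi(u)=\hat{\mathbb P}_\pi[u\mid s]$ for $u\in\mathcal S_t$. These distributions form a compact convex set, because a mixture of policies has the same marginals as some Markov policy (Puterman, 1994, Theorem 5.5.1).

Let $\psi=\mathrm{Design}(s,t,w)$. By convexity the optimal value is finite, so $\hat\mu_\psi$ is positive on every state in the sum of Definition 3. The derivative of the objective toward any $\hat\mu_\pi$ is nonpositive. Summing over those states, this gives
$$\sum_u w(u)\frac{\hat\mu_\pi(u)}{\hat\mu_\psi(u)}\le\|w\|_1. \tag{3}$$
All other states have $w(u)\hat\mu_\pi(u)=0$. Since $\nu_\pi\le\hat\mu_\pi$, Cauchy–Schwarz gives, for every $W\subseteq\mathcal S_t$,
$$\sum_{u\in W}\sqrt{w(u)\nu_\pi(u)}\le\sqrt{\|w\|_1\,\hat\mu_\psi(W)}. \tag{4}$$

**Proof of Lemma 1.** Write $\nu=\nu_\pi$, and let $\kappa$ be the maximum in the statement. Taking $w=\mathbf 1_U$ in (4) gives
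$$\sum_{u\in W}\nu(u)^{1/2}\le\sqrt{|U|\kappa}.$$
Next take $w=\ell_{v,a}$. Its entries are at most $\tau$ and sum to at most one, so
$$\sum_{u\in W}\ell_{v,a}(u)\sqrt{\nu(u)}\le\sqrt\tau\sum_{u\in W}\sqrt{\ell_{v,a}(u)\nu(u)}\le\sqrt{\tau\kappa}.$$
The vector $\nu$ is the average of $\ell_{v,a}$ under the model distribution of $\pi$'s state and action in layer $t-1$. Averaging the last display therefore gives $\sum_{u\in W}\nu(u)^{3/2}\le\sqrt{\tau\kappa}$. By Cauchy–Schwarz,
$$\nu(W)^2\le\Big(\sum_{u\in W}\nu(u)^{1/2}\Big)\Big(\sum_{u\in W}\nu(u)^{3/2}\Big)\le\kappa\sqrt{\tau|U|}.$$
This is the first claim.

Under the additional hypotheses, $\tau\le1$ and $\kappa\ge\theta^2/\sqrt{\tau|U|}\ge\tau$. By (1), the maximizing policy visits $W$ with true probability at least
$$\kappa-\tau/2\ge\kappa/2\ge\theta^2/(2\sqrt N).$$
Some state of $W$ receives at least a $1/N$ share. ∎

**Proof of Lemma 2.** Define
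$$\Gamma(u)=\min\Big\{1,\sum_{z\in B}g_z(u)\Big\},\qquad W=\{u:\Gamma(u)\ge\delta/(4H)\}.$$
Part 1 follows from (2) and $|B|\le NH$.

For part 2, take a Markov policy $\pi$ with $\mathbb P_\pi[B\mid s]\ge\delta$. By (1), it visits $B$ in the model with probability at least $3\delta/4$. Consider the path up to the first visit to $B$. Either all its transitions are heavy, or it has a last light transition followed by a possibly empty heavy path. The Markov property and a union bound give
$$\frac{3\delta}4\le\Gamma(s)+\sum_t\sum_{u\in\mathcal S_t}\nu_\pi(u)\Gamma(u),$$
where $t$ ranges over the at most $H-1$ later layers. If $s\notin W$, the term $\Gamma(s)$ and the terms with $u\notin W$ total at most $\delta/4$. Hence $\sum_t\nu_\pi(W\cap\mathcal S_t)\ge\delta/2$. ∎

## B Analysis of the Planner

We prove Theorem 1 by showing that each leg gains a factor $K$ in the probability of reaching the target. Set
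$$\delta=\frac1{2K},\qquad\theta=\frac{\delta}{2H},\qquad\lambda=\frac{\theta^3}{16N^{5/2}H^2}.$$
The hypothesis on $\varepsilon$ is equivalent to $N\tau^3\le\theta^4$. It implies $\tau\le\theta$, and so $4H\varepsilon\le\delta$.

**One leg.** Suppose $\max_\pi\mathbb P_\pi[B\mid s]\ge\delta$, and let $W$ be the set from Lemma 2. If $s\notin W$, Lemma 1 with $U=\mathcal S_t$ gives a design that reaches some $u\in W$ with probability at least $\theta^2/(2N^{3/2})$. If $s\in W$, take $u=s$ and omit the design. Now apply part 1 of Lemma 2. We obtain $z\in B$ and a leg that, from $s$, reaches $z$ with probability at least
$$\frac{\theta^2}{2N^{3/2}}\cdot\frac{\delta}{8NH^2}=2H\lambda. \tag{5}$$
The leg's final action can be chosen freely.

**The induction.** Fix a target $z^\star$. Let $V(s)=\max_\pi\mathbb P_\pi[z^\star\mid s]$, attained for all $s$ by a deterministic Markov policy $\pi^\star$. Define nested sets
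$$Z_0=\{z^\star\},\qquad Z_j=\{s:V(s)\ge K^{-j}\}\quad(j\ge1).$$
Let $F_j(s)$ be the sum of $\mathbb P_\sigma[z^\star\mid s]$ over all sequences $\sigma$ of at most $j$ consecutive legs beginning in the layer of $s$. We claim that
$$F_j(s)\ge\lambda^jV(s)\qquad\text{for all }s\in Z_j. \tag{6}$$

For $j=0$, the empty sequence gives (6). For $s\in Z_{j-1}$, it follows from $F_j\ge F_{j-1}$. So let $s\in Z_j\setminus Z_{j-1}$, and define
$$\rho(u)=\sum_{u'\in Z_{j-1}}T(u'\mid u,\pi^\star(u))V(u'),\qquad B=\Big\{u\notin Z_{j-1}:\rho(u)\ge\frac{V(s)}{2H}\Big\},$$
with $\rho=0$ in the last layer.

Run $\pi^\star$ from $s$. Every trajectory reaching $z^\star$ enters $Z_{j-1}$. The probability that it first enters from a state outside $B$ and then reaches $z^\star$ is at most $H\cdot V(s)/(2H)$. So with probability at least $V(s)/2$ it visits $B$ and later $z^\star$. On $B$ we have $V\le K^{-(j-1)}$. Stopping at the first visit to $B$ gives
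$$\mathbb P_{\pi^\star}[B\mid s]\ge V(s)K^{j-1}/2\ge\delta.$$

Take the leg from (5), with final action $\pi^\star(z)$. Keep only the sequences that begin with this leg, and apply the induction hypothesis to the state following $z$. This yields
$$F_j(s)\ge2H\lambda\cdot\lambda^{j-1}\rho(z)\ge\lambda^jV(s),$$
which proves (6).

**Wrapping up.** The number $M$ of legs is at most $NH\cdot H\cdot(NA+1)\cdot NH\cdot A\le2N^3A^2H^3$. There are at most $(M+1)^j$ sequences. If $\eta(z^\star)=V(s_1)\ge K^{-j}$, then by (6) one of them reaches $z^\star$ with probability at least $\alpha\,\eta(z^\star)$, where $\alpha=(\lambda/(M+1))^j$. Finally,
$$\frac{|\Psi_j|}{\alpha}\le\Big(\frac{(M+1)^2}{\lambda}\Big)^j\le\big(9\cdot2^{10}K^3N^{17/2}A^4H^{11}\big)^j\le(2KNAH)^{11j}.\qquad∎$$

## C Analysis of the Lock

The first lemma says that a mistake is never repaired.

**Lemma 3.** *Suppose a step of $T_f$ in stage $k$ or later leads from $(u,v,y)$ to a $k$-correct state. Then $C_i=f_i(v,\cdot)$ for all $i\le k$, and $(u,v,y)$ is $k$-correct.*

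*Proof.* Suppose not, and let $i\le k$ be the smallest index with a false claim. The next state is $k$-correct, so $C_i(w)=f_i(v,w)$. Then the step leads to the sink, a contradiction. Hence all these claims are true, and $y_i=C_i(u)=f_i(v,u)=f_i(u,v)$. ∎

The second says that earlier rows leave the next row unpredictable.

**Lemma 4.** *Fix distinct $v_1,\dots,v_L\in\mathbb F_q\setminus\{e_0\}$ and univariate polynomials $C^1,\dots,C^L$. For uniform $\varphi\in\mathcal P$,*
$$\Pr\big[\varphi(v_i,\cdot)=C^i\text{ for all }i\big]\le q^{-L^2}=A^{-L/(2r)}.$$

*Proof.* Fix $i\le L$ and put $R(X)=(X-e_0)\prod_{i'<i}(X-v_{i'})$, which has degree at most $L$. For a polynomial $p$ of degree at most $L$, define
$$\Delta_p(X,Y)=R(X)R(Y)\big(p(X)+p(Y)-p(v_i)\big).$$
This polynomial lies in $\mathcal P$, and its rows at $v_1,\dots,v_{i-1}$ vanish. Its row at $v_i$ is $R(v_i)R(Y)p(Y)$, which determines $p$ because $R(v_i)\ne0$.

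Given the earlier rows of $\varphi$, its row at $v_i$ is therefore uniform on an affine space of dimension at least $L+1$. Multiplying the conditional probabilities over $i$ proves the bound. ∎

**Proof of Theorem 2.** Take $r=1$ and $L=H-1$. The accuracy and the range of $A$ were checked in Section 4.

To reach a given state $(v,w,y')$, play honestly until the preceding layer. If the state there has the form $(u,v,y)$, claim
$$f(v,X)+\frac{y'-f(v,w)}{w-u}(X-u).$$
This claim is either true or agrees with the true row only at $u$, which is not a possible challenge. So the target is reached with probability at least $Q^{-2}$. The claim $f(v,X)+(X-u)(X-w)$ reaches the sink with probability $1/Q$. Hence $\eta_{\min}\ge Q^{-2}\ge1/N$ for every $f$.

Now draw $f$ uniformly. Fix a policy $\psi$, its internal randomness, and all challenges. These determine a trajectory in the model that does not depend on $f$, and the true trajectory follows it until it enters the sink.

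If the true trajectory ends in $G_f$, then Lemma 3, applied backward, shows that all $L$ claims are true. They concern distinct rows different from $e_0$, because the sets $E_h$ are disjoint. Lemma 4 gives $\mathbb E_f\,\mathbb P_\psi[G_f]\le A^{-L/2}$.

Hence some $f$ has $\sum_{\psi\in\Psi}\mathbb P_\psi[G_f]\le|\Psi|A^{-L/2}$. The honest policy shows that $\sum_{s\in G_f}\eta(s)\ge1$. If $\Psi$ is an $\alpha$-policy cover for $T_f$, then
$$\alpha\le\sum_{s\in G_f}\max_{\psi\in\Psi}\mathbb P_\psi[s]\le|\Psi|A^{-(H-1)/2}.\qquad∎$$

## D Analysis of Multiple Rounds

**Proof of Theorem 3(a).** The hypothesis implies $\tau\le\theta$, and so $4H\varepsilon\le\delta$. All designs in this proof start at $s_1$.

*The first $r-1$ rounds.* For each layer $t\ge2$, start with $U_t^1=\mathcal S_t$. In round $i<r$, write $U=U_t^i$. If $U$ is empty, it stays empty. Otherwise let $\psi_t^i=\mathrm{Design}(s_1,t,\mathbf 1_U)$, with model distribution $\hat\mu$ and true distribution $\mu$ on layer $t$.

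- *Discard* the states $u\in U$ with $\hat\mu(u)<\theta/|U|$. By (3), every policy visits the states discarded in this step with model probability at most $\theta$.
- Run $\psi_t^i$ often enough to estimate every $\mu(u)$ to within $\theta/(8N)$. *Mark* the states whose estimate is at least $\theta/(4N)$.
- Let $U_t^{i+1}$ consist of the states of $U$ that are neither discarded nor marked.

By Hoeffding's inequality, polynomially many episodes make all estimates accurate with probability $1-\beta/2$. Assume this event.

A marked state has $\mu(u)\ge\theta/(8N)$. A state in $U_t^{i+1}$ has $\mu(u)\le3\theta/(8N)$, and hence $\hat\mu(u)-\mu(u)\ge\theta/(2|U|)$. By (1), these differences total at most $\tau/2$. Thus $|U_t^{i+1}|\le(\tau/\theta)|U_t^i|$, and
$$|U_t^r|\,\tau^3\le N\tau^{r+2}/\theta^{r-1}\le\theta^4. \tag{7}$$

*The last round.* Let $\Psi$ contain every policy of the following form. It follows some $\psi_t^i$ or a member of $\mathcal D(s_1,t,U_t^r)$ until layer $t$, then follows some $\pi_z$ until the layer of $z$, and then plays a fixed action. For $t=1$, the first part is omitted. This set has polynomial size. Put
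$$\zeta=\frac{\theta^2}{8N^2}\cdot\frac\delta{8NH^2}.$$
Let $B$ be the set of states $z$ that no member of $\Psi$ using $\pi_z$ visits with probability at least $\zeta$.

Suppose some policy visits $B$ with probability at least $\delta$, and take $W$ from Lemma 2. If $s_1\in W$, part 1 of that lemma contradicts the definition of $B$. Otherwise $\nu_\pi(W\cap\mathcal S_t)\ge2r\theta$ for some $\pi$ and $t$. There are two cases.

- If $W\cap\mathcal S_t$ contains a marked state, some $\psi_t^i$ visits it with probability at least $\theta/(8N)$.
- If not, then $\nu_\pi(W\cap U_t^r)\ge\theta$, because the discarded states carry at most $(r-1)\theta$. By (7), the second part of Lemma 1 applies.

In both cases an allowed first part reaches a state of $W$ with probability at least $\theta^2/(8N^2)$. Part 1 of Lemma 2 again contradicts the definition of $B$.

So every policy visits $B$ with probability less than $\delta$. Run each member of $\Psi$ for $O((m+\log(NAH/\beta))/\zeta)$ episodes. By a Chernoff bound, with probability $1-\beta/2$ every action is tried $m$ times at every state outside $B$. ∎

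**Proof of Theorem 3(b).** Draw $f$ uniformly from $\mathcal P^r$. Define $T_f^k$ like $T_f$, except that it examines only coordinates $i\le k$. It depends only on $f_1,\dots,f_k$.

Consider a hybrid experiment that runs round $k$ in $T_f^k$, using the same learner randomness and challenges as the real experiment. In the hybrid, the list of policies for round $k$ is independent of $f_k$.

Call an episode of round $k$ *lucky* if, on its model trajectory, all $L$ claims about $f_k$ in stage $k$ are true. By Lemma 4 and a union bound, the hybrid contains a lucky episode with probability at most $nA^{-L/(2r)}$.

Suppose the trajectories of a round-$k$ episode under $T_f$ and $T_f^k$ differ. At the first step where they do, $T_f$ moves to the sink because of an index $i>k$. This step lies after stage $k$. Its first $k$ claims are true, so it starts from a $k$-correct state. Applying Lemma 3 backward to the beginning of stage $k$ shows that the episode is lucky. The same backward argument shows that an episode ending in $G_f$ under $T_f$ is lucky.

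If the hybrid has no lucky episode, induction over rounds shows that the two experiments coincide and never visit $G_f$. The bound thus holds on average over $f$, and therefore for some $f$. ∎

## E Analysis of the Two-Action Lock

**Proof of Theorem 4.** An episode consists of $2^D-1$ moves of $b$ steps each. Between moves the state is a pair $(x,y)\in\mathbb F_q^D\times\mathbb F_q$, initially $(0,0)$. During a move, the agent spells a slope $a\in\mathbb F_q$ in binary, and the state records the bits so far. Including a sink, each layer has at most $q^{D+2}$ states.

Define $j(i)$ so that $2^{j(i)-1}$ is the largest power of two dividing $i$. At the last step of move $i$, the model draws a uniform challenge $\xi\in\mathbb F_q\setminus\{0\}$ and moves to
$$(x+\xi\mathbf e_{j(i)},\ y+a\xi),$$
where $\mathbf e_j$ is the $j$th coordinate vector.

The secret $f$ is a uniform multilinear polynomial in $D$ variables with $f(0)=0$. The environment moves to the sink if the affine functions $\xi\mapsto y+a\xi$ and $\xi\mapsto f(x+\xi\mathbf e_{j(i)})$ differ but agree at the challenge. This affects at most one challenge, so the model is $\frac1{q-1}$-accurate.

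The honest policy plays the true slope and stays on the graph $y=f(x)$. Let $G_f$ be the set of final states it reaches with positive probability. The final coordinates of $x$ are independent sums of uniform nonzero field elements. Each possible value of such a sum has probability at least $(q-2)/(q-1)^2\ge q^{-2}$. So every $s\in G_f$ has $\eta(s)\ge N^{-2}$, and $\sum_{s\in G_f}\eta(s)\ge1$.

A move can end on the graph only if the two affine functions coincide. Evaluating at $\xi=0$ shows that it also began on the graph. A trajectory ending in $G_f$ therefore has $y_i=f(x_i)$ at all its points $x_0,\dots,x_{2^D-1}$.

These values determine $f$. We prove by induction on $D$, for any starting point, that a multilinear polynomial vanishing at all the points is zero. The case $D=0$ is immediate. In general, the first half of the points share one value of the last coordinate, and the second half share a different value. Within each half, the other coordinates follow the pattern for $D-1$ variables. The polynomial thus vanishes on two distinct parallel hyperplanes. Being affine in the last coordinate, it is zero.

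Fix a policy's randomness and the challenges. Its model trajectory does not depend on $f$ and is consistent with at most one of the $q^{2^D-1}=2^{H-1}$ secrets. Hence $\mathbb E_f\,\mathbb P_\psi[G_f]\le2^{-(H-1)}$ for every $\psi$. Summing over $\Psi$ and choosing $f$ as in Appendix C gives $|\Psi|/\alpha\ge2^{H-1}$. ∎
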